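# Entailment in Zhang's Defeasible Action Languages Is Σ⁰₁-Complete When Rule Elimination May Be Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's action languages $\mathcal{AT}^0$, $\mathcal{AT}^1$ and $\mathcal{AT}^2$ express defeasible constraints, observations and action effects. They are propositional, and every domain description determines a finite transition diagram. The diagram is defined by eliminating defeated rules from an infinite prioritized logic program, in possibly infinitely many steps. We prove that it cannot be computed. In each of the three languages entailment is $\Sigma^0_1$-complete, whether or not the limit of the elimination is required to be a fixed point. Hardness holds for consistent descriptions with two actions and for queries about a single step. With only one action, or with only finitely many elimination steps, we show that entailment, consistency, temporal definiteness and monotonicity under added observations over the same vocabulary are decidable. The main tool is a theorem about monadic second-order logic: it is $\Pi^0_1$-complete to decide whether the infinite binary tree, with all its labels, is the union of an increasing chain from a given definable family. On infinite words, unions of such chains are always definable.

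## 1 Introduction

An action language is meant to be used for answering questions about a changing world. For propositional languages this is normally a matter of finite computation: one builds the transition diagram and inspects its paths. Once defeasible rules and priorities are admitted, it is no longer clear that the diagram can be built.

Consider the Switch-Power domain of Zhang (2003). The light is usually on when the switch is on, it is off when there is no power, and there are two actions, *Turn-On* and *Cut-Power*. The meaning of this description is given by a prioritized logic program with a copy of each general rule at every node of the infinite binary tree of situations. Priorities are enforced by deleting less preferred rules. A deletion is allowed only when every answer set of the *whole* remaining program defeats the deleted rules, and the final program is the limit of a sequence of deletions.

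In the conclusions of that paper, Zhang observes that only finite programs can be handled in practice. He suggests restricting the situations under consideration, to four in the example. This leaves open whether reasoning in his languages can be mechanized in general. Decidability might be expected, since answer set programs that reason forwards and backwards on a tree are decidable in the absence of priorities (Eiter and Šimkus 2009).

In this paper we settle the question for all three languages.

1. If infinite sequences of deletions are allowed, as they are in Zhang's definition, entailment is undecidable. Two actions suffice, and the query may concern the result of one action.
2. Entailment is nevertheless recursively enumerable, although its definition quantifies over infinite sequences of infinite programs. It is thus exactly as hard as first-order validity.
3. With one action, or with finite sequences only, entailment is decidable. So are the three properties of descriptions that Zhang studies: consistency, temporal definiteness and O-monotonicity (over a fixed vocabulary).

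The difficulty lies in the passage to the limit. Each stage of the elimination is definable in monadic second-order logic (MSO), which is decidable on trees (Rabin 1969). We show that one union of an increasing chain of definable sets already destroys decidability, and we determine the degree of the resulting problem. This part of the paper does not depend on logic programming.

Section 2 reviews the languages, and Section 3 presents the results on chains. Sections 4 and 5 translate action domains into chains and chains into action domains. Section 6 states the main theorems, Section 7 discusses related work, and Section 8 concludes. Background on automata is in Appendix A, and the proofs are in Appendix B.

## 2 Prioritized Logic Programs and the Languages $\mathcal{AT}^i$: An Overview

### 2.1 Reducts

We use extended logic programs under the answer set semantics of Gelfond and Lifschitz (1991). The inconsistent set of all literals is an answer set exactly when the rules without *not* derive a contradiction.

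A ground *prioritized logic program* (PLP) is a program $\Pi$ with a strict partial order on its rules, where $r<r'$ means that $r$ is preferred to $r'$. A set of literals $S$ *defeats* a rule if its body contains *not* $L$ for some $L\in S$. A program *defeats* a set of rules $R$ if it has an answer set and each of its answer sets defeats every rule of $R$.

**Definition 1** (Zhang and Foo 1997; Zhang 2003, Definition 2). A nonempty set $R\subseteq\Pi'$ is *eliminable* from $\Pi'\subseteq\Pi$ if

- (a) some rule of $\Pi'$ is preferred to all rules of $R$, and $\Pi'-R$ defeats $R$; and
- (b) there are no $r\in R$ and nonempty $R'\subseteq\Pi'$ such that $r$ is preferred to all rules of $R'$ and $\Pi'-R'$ defeats $R'$.

An *elimination sequence* is a sequence $\emptyset=X_0\subsetneq X_1\subsetneq\cdots$ in which each $X_{n+1}-X_n$ is eliminable from $\Pi-X_n$. It has length $\omega$ or ends when nothing is eliminable. The program $\Pi-\bigcup_nX_n$ is a *reduct*.

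As in the original definition, the set chosen at a step need not be maximal. Zhang's informal explanation adds that elimination goes on until it reaches a fixed point. We therefore distinguish three readings.

- The *general* reading admits all reducts.
- The *fixpoint* reading admits the reducts from which nothing is eliminable.
- The *terminating* reading admits the reducts given by finite sequences.

Zhang's Theorem 1 states that every PLP has a reduct. Example 1 below shows that this requires infinite sequences, even for $\mathcal{AT}^0$.

### 2.2 Translating $\mathcal{AT}^i$ into PLP

A description $\mathcal D$ is a finite set of propositions over finite nonempty sets of actions and fluents. Let $\Sigma$ be the set of actions. We identify situations with strings $u\in\Sigma^*$. For a fluent expression $L$, that is, $F$ or $\neg F$, let $\overline L$ be its complement. We abbreviate $[\neg]Holds(F,u)$, $Caused^\pm(F,u)$ and $\mathit{Effect}^\pm(F,u)$ to $L(u)$, $C_L(u)$ and $E_L(u)$.

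The propositions of $\mathcal{AT}^0$ are translated as follows.

| Proposition | Rule |
|---|---|
| **initially** $L$ | $L(\epsilon)\leftarrow$ |
| $L$ **is caused if** $L_1,\dots,L_m$ **with absence** $L_{m+1},\dots,L_n$ | $C_L(u)\leftarrow L_1(u),\dots,L_m(u),not\ L_{m+1}(u),\dots,not\ L_n(u)$ |
| $A$ **causes** $L$ **if** $L_1,\dots,L_k$ | $E_L(uA)\leftarrow L_1(u),\dots,L_k(u)$ |

The second row, together with all rules $L(u)\leftarrow C_L(u)$, gives the *causal rules*. The third, together with all rules $L(u)\leftarrow E_L(u)$, gives the *effect rules*. There are also *inertia rules*
$$L(uA)\leftarrow L(u),\ not\ \overline L(uA).\tag{1}$$

In $\mathcal{AT}^1$, initial propositions are replaced by observation propositions. Each gives an *observation rule* with head $L(u_0)$ and a body as in the second row, at one specified situation $u_0$. Each effect proposition also gives the *explanation rules*
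$$E_L(uA)\leftarrow L(uA),\ not\ L(u),\ not\ C_L(uA),\tag{2}$$
$$L_j(u)\leftarrow E_L(uA),\ not\ \overline{L_j}(u),\ not\ L'_1(u),\dots,not\ L'_l(u)\qquad(1\le j\le k).\tag{3}$$
Here $L'_1,\dots,L'_l$ are the preconditions of the other propositions with the same action and effect. (For negative $L$ we take the signs in (2) from Zhang's Example 6. No result depends on this.) Further inertia rules run backwards:
$$L(u)\leftarrow L(uA),\ not\ \overline L(u),\ not\ C_L(uA),\ not\ E_L(uA).\tag{4}$$

In $\mathcal{AT}^2$, **causes** becomes **normally causes**. The condition $not\ Ab(A,u)$ is added to the third row and to (2), and $\neg Ab(A,u)\leftarrow not\ Ab(A,u)$ counts as an effect rule. Two kinds of abnormality propositions give rules without *not* that derive $Ab$ and abnormal effects. These rules mention only $u$ and $uA$. An abnormal effect also blocks (4).

The priorities, closed under transitivity, are
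$$\text{explanation rules (and, in }\mathcal{AT}^2\text{, effect rules)}<\text{causal}<\text{inertia}<\text{observation}.$$
Other rules are unranked. From now on $\Pi$ denotes the ground translation of $\mathcal D$.

### 2.3 Transition diagrams and entailment

Fix a reading. The *state* of an answer set $S$ at $u$ is $\{L: L(u)\in S\}$. The *diagram* of $\mathcal D$ is obtained from all consistent answer sets $S$ of admitted reducts. The state of $S$ at $\epsilon$ is *initial*, and for all $u$ and $A$ an edge labelled $A$ leads from its state at $u$ to its state at $uA$.

Zhang's models (his Definitions 5–7) choose an initial state and then a successor for each action string. Every state of the diagram has successors for all actions. Hence $\mathcal D$ is *consistent* iff there is an initial state, and $\mathcal D$ *entails* "$L$ **after** $w$" iff every path labelled $w$ from an initial state ends in a state containing $L$.

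A description is *temporally definite* if, whenever it entails $L$ after $w$, it entails $L$ or entails $\overline L$ after each extension of $w$. It is *O-monotonic* if no entailment is lost by adding finitely many observation propositions (initial propositions in $\mathcal{AT}^0$). We take the added propositions over the same actions and fluents.

## 3 Chains of Definable Sets

Let $K$ be a finite set of *tracks*. A *$K$-set* is a set $X\subseteq K\times\Sigma^*$, and it is *full* if it equals $K\times\Sigma^*$. We write $X(u)=\{k:(k,u)\in X\}$ and $X|_u=\{(k,v):(k,uv)\in X\}$. A $K$-set can be viewed as a labelled tree or as a tuple of values for MSO variables. A *chain* is a sequence $Y_0\subseteq Y_1\subseteq\cdots$ indexed by the natural numbers.

**Definition 2.** Let $\varphi(Y,Z)$ be an MSO formula about two $K$-sets. A *limit* of $\varphi$ is a set $Z$ that is the union of a chain $(Y_n)$ with $\varphi(Y_n,Z)$ for all $n$.

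**Theorem 1.** *From a Turing machine $M$ one can compute a deterministic Büchi automaton on the binary tree with the following property. The full set is the union of a chain of accepted sets if and only if $M$ does not halt on the empty input.*

The automaton sees only one member of the chain at a time. The proof nevertheless uses the members as the cells of a tape. Inclusion orders the cells and lets them share messages. Branching allows an adversary to select finitely many cells and run a computation on them.

**Theorem 2.** *For every finite $\Sigma$, the MSO formulas over $\Sigma^*$ that have no limit form a recursively enumerable set, uniformly in $\Sigma$.*

Thus on the binary tree the existence of a limit is $\Pi^0_1$-complete, and so is the question whether the full set is a limit. Branching is essential.

**Theorem 3.** *If $|\Sigma|=1$, one can compute from $\varphi$ an MSO formula defining its limits. This also holds when $\varphi$ has further set parameters.*

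## 4 Representing Reducts as Limits

Every rule of $\Pi$ is an instance, at some node, of one of finitely many schemas. Sets of rules are therefore $K$-sets for a suitable $K$.

Call $X\subseteq\Pi$ *removable* if it is empty or $\Pi-X$ defeats $X$. Definition 1 constrains pairs of consecutive stages, but it can be restated in terms of removability and other properties of single stages.

**Lemma 1.** *From a description in $\mathcal{AT}^i$ $(i=0,1,2)$ one can compute MSO formulas $\varphi(Y,Z)$ and $\psi(Z)$ such that*

1. *the limits of $\varphi$ are exactly the sets $Z\subseteq\Pi$ for which $\Pi-Z$ is a reduct;*
2. *$\psi$ defines the sets $Z\subseteq\Pi$ for which $\Pi-Z$ is a terminating reduct.*

## 5 Representing Chains in Action Domains

In this section $\Sigma=\{a,b\}$.

### 5.1 Tests at individual situations

A set of rules fails to be removable as soon as one answer set fails to defeat one of its members. We first put Theorem 1 in a matching form, in which a set is rejected by a test started at one of its nodes.

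**Definition 3.** Let $K'$ contain a track $\mathit{test}$, and let $\mathcal T_0,\mathcal T_1$ be safety automata on $K'$-sets. A $K'$-set $W$ is *clean* if there is no node $u$ such that $\mathit{test}\in W(u)$ and $W|_u$ is accepted by $\mathcal T_0$ (for $u=\epsilon$) or by $\mathcal T_1$ (for $u\ne\epsilon$).

**Lemma 2.** *From a Büchi automaton $\mathcal A$ on $K$-sets one can compute $K',\mathcal T_0,\mathcal T_1$ such that*

1. *the full $K'$-set is not clean;*
2. *it is the union of a chain of clean sets iff the full $K$-set is the union of a chain of sets accepted by $\mathcal A$.*

### 5.2 Reading deleted inertia rules

An answer set can detect a deleted inertia rule: a fluent that was true, and that nothing affects, becomes unknown. The following automata describe this behaviour.

**Definition 4.** A *reader* has finite sets of states and tracks, a state $\mathit{start}$, and at least two transitions $\delta=(p,\nu,p_a,p_b)$. Here $p$ is the *source*, $p_A$ is the *$A$-target*, and $\nu$ is a partial function from tracks to $\{0,1\}$. The transition *reads* the tracks in the domain of $\nu$.

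The state $\mathit{start}$ is never a target, and its transitions read nothing. Every state has a parity, $\mathit{start}$ is even, and the targets of a transition have the parity opposite to its source.

A *run* on a set $W$ assigns a transition $\delta_u$ to each node $u$ so that

- $\delta_\epsilon$ has source $\mathit{start}$;
- the source of $\delta_{uA}$ is the $A$-target of $\delta_u$;
- for each track $k$ read by $\delta_u$, we have $\nu(k)=1$ iff $(k,u)\in W$.

Parities can always be supplied by duplicating states, so we omit them when specifying readers. We write $\nu=\emptyset$ for a transition that reads nothing.

**Lemma 3.** *Given a reader and $i\in\{0,1,2\}$, one can compute a description in $\mathcal{AT}^i$ with actions $a,b$, whose fluents include $\mathit{start}$ and a fluent $c_\delta$ for each transition. There are distinct inertia rules $\iota(k,u)$, for tracks $k$ and nodes $u\ne\epsilon$, and a consistent set $S(\rho)$ for each run $\rho$, with the following properties.*

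1. *For every set $X$ of inertia rules, the sets eliminable from $\Pi-X$ are exactly the nonempty sets $R\subseteq\Pi-X$ of inertia rules that $\Pi-X-R$ defeats.*
2. *For such $X$, the answer sets of $\Pi-X$ are exactly the sets $S(\rho)$ where $\rho$ is a run on $W(X)=\{(k,u):\iota(k,u)\in X\}$.*
3. *$S(\rho)$ defeats $\iota(k,u)$ iff $\delta_u$ does not read $k$.*
4. *$S(\rho)$ contains $c_\delta(u)$ if $\delta=\delta_u$, and $\neg c_\delta(u)$ otherwise. It contains $\mathit{start}(u)$ iff $u=\epsilon$.*

In particular, $X$ is not removable if some run on $W(X)$ reads a 1.

**Example 1.** Take one track $k$ and the transitions
$$(\mathit{start},\emptyset,p,p),\quad(p,\emptyset,p,p),\quad(p,k\mapsto1,q,q),\quad(q,k\mapsto1,q,q).$$
Let $\rho$ be the run that reads nothing, and let $Z$ be the set of inertia rules defeated by $S(\rho)$. A set $X$ of inertia rules is removable iff $X\subseteq Z$ and $W(X)$ has no full subtree.

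Adding one element cannot create a full subtree, so no such $X$ is maximal. Hence there is no terminating reduct. On the other hand, the sets $Z-\{\iota(k,u):|u|>n\}$ are removable and have union $Z$. So $\Pi-Z$ is a reduct. It is a fixpoint reduct, because $S(\rho)$ survives all further deletions of inertia rules and defeats none of the remaining ones.

## 6 Decidability of Reasoning in Action Domains

### 6.1 The degree of entailment

**Theorem 4.** *Let $i\in\{0,1,2\}$. Under the general reading and under the fixpoint reading, entailment in $\mathcal{AT}^i$ is $\Sigma^0_1$-complete. Hardness holds for consistent descriptions with two actions and for queries of the form "$L$ **after** $a$".*

*Under the fixpoint reading, these statements remain true if we retain only those answer sets of reducts that are also answer sets of $\Pi$.*

The last sentence excludes a natural repair. A reduct can have answer sets that $\Pi$ lacks, as happens in Example 1. Discarding them from the fixpoint reducts does not restore decidability.

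The hard descriptions use little of the languages. In $\mathcal{AT}^0$ their only defeasible constraints have the form "$L$ **is caused if with absence** $\overline L$". In $\mathcal{AT}^1$ and $\mathcal{AT}^2$ they contain no defeasible constraint, no defeasible observation and no abnormality proposition. The built-in rules for inertia and postdiction suffice.

**Corollary 1.** *Under the general or the fixpoint reading, the diagram of a description with two actions is not computable from the description. Nor can one compute, from a description and a query, a finite set of situations such that restricting the translation to them always gives the correct answer.*

Indeed, either algorithm would decide entailment.

### 6.2 Decidable cases

**Theorem 5.** *Suppose that the reading is terminating, or that there is only one action. Then the diagram of a description in $\mathcal{AT}^i$ $(i=0,1,2)$ is computable. Consistency, entailment, temporal definiteness and O-monotonicity over the given vocabulary are decidable.*

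Undecidability therefore needs both a choice of actions and an infinite elimination sequence.

## 7 Related Work

The languages $\mathcal{AT}^i$ descend from the language $\mathcal A$ of Gelfond and Lifschitz (1993), where entailment is coNP-complete (Liberatore 1997). Baral and Lobo (1997) had earlier used logic programs to define transitions under defeasible specifications. Zhang (2003) gives sufficient conditions for the properties in Theorem 5 and quotes complexity bounds for finite propositional PLPs. Such bounds, like those of Rintanen (1998) for prioritized default logics, do not cover the infinite translations.

The closest decidability results are those of Eiter and Šimkus (2009, 2010) for programs whose terms form a tree, including programs with rules in both directions. Treating answer sets by tree automata is an idea we take from that line of work, and the terminating case of Theorem 5 is in its spirit. Their programs have no priorities and no limit operation.

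Several extensions of MSO are known to be undecidable, notably MSO with the unbounding quantifier (Bojańczyk et al. 2016). Ramsey quantifiers, which assert the existence of an infinite clique, are decidable on automatic structures over finite words and trees (see Bergsträßer et al. 2022). Over infinite words they destroy regularity and, with quantifier alternation, decidability (Wang and Wang 2027). Our problem involves a single chain, ordered by inclusion, whose members are tested separately. By Theorem 3, this operation adds no expressive power on words. A chain can also be seen as the family of threshold sets of a numerical labelling, which relates it to asymptotic MSO (Blumensath et al. 2014). We know of no earlier statement of Theorems 1 and 2.

Our proofs borrow several ideas. Theorem 1 uses the observation, familiar from lossy machines (Mayr 2003), that a computation in bounded space suffers only finitely many losses. The certificates in Theorem 2 adapt the self-covering trees of Brázdil et al. (2010) and Chatterjee et al. (2014). Those trees concern a fixed number of counters. We need an unbounded number of ordered runs, each with its own parity condition, and use a form of appearance record (Gurevich and Harrington 1982) to coordinate them. The splicing in Theorem 3 resembles the comb arguments described by Bergsträßer et al. (2022).

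## 8 Conclusions

When rule elimination may be infinite, entailment in each of Zhang's three languages has the degree of the halting problem. Every valid query has a finite certificate, but no algorithm computes the finite diagram that answers all queries. Restricting elimination to finite sequences makes the main reasoning problems decidable, at the price of leaving some descriptions without a reduct.

We have not determined the complexity of the decidable cases. We also leave open the decidability of consistency, temporal definiteness and O-monotonicity with several actions and infinite elimination. The domain-dependent preferences sketched in Section 6.5 of Zhang (2003) are not covered by our upper bounds.

## Appendix A: Automata and Monadic Second-Order Logic

A *parity automaton* on $K$-sets has finitely many states, an initial state, a natural-number *colour* for each state, and transitions $(q,y,(q^d)_{d\in\Sigma})$ with $y\subseteq K$. A run is accepting if on each branch the greatest colour seen infinitely often is even. A *Büchi automaton* instead requires infinitely many accepting states on each branch. A *safety automaton* accepts whenever it has a run.

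We use the following standard facts (Büchi 1962; Rabin 1969; see Thomas 1997).

**(A1)** MSO formulas over $\Sigma^*$ translate effectively into parity automata. Emptiness of these automata, and truth of MSO sentences, are decidable. Finiteness of a set is MSO-definable.

**(A2)** For an MSO-definable language of infinite words, the nonempty finite words fall into finitely many *types* such that membership of $w_0w_1\cdots$ depends only on the sequence of types of the $w_j$.

**(A3)** Suppose an MSO-definable family is topologically closed, meaning that non-membership is always witnessed by the labels of finitely many nodes. Then a safety automaton for it can be computed.

For (A3), take a parity automaton, delete the transitions that involve states accepting nothing, and drop the acceptance condition. Accepting runs survive. Every finite initial part of a surviving run extends to an accepting run on some input, so the new automaton accepts exactly the closure.

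We also use König's lemma, the infinite Ramsey theorem, the determinacy of Borel games (Martin 1975), and Higman's lemma (Higman 1952). The last says that in every infinite sequence of words over a finite alphabet, some word is a subsequence of a later one.

## Appendix B: Proofs

### Proof of Theorem 1

**A relation on words.** We first construct an alphabet $\Gamma$ and a regular language $\tau\subseteq(\Gamma\times\Gamma)^+$, viewed as a relation between words of equal length.

Take $M$ to be deterministic with one tape. A word of length $n$ encodes a configuration on $n$ cells, one marked cell called the clock, and the parity of each position. Put $(w,w')\in\tau$ in two cases:

- $w'$ encodes the next configuration, with the clock moved one cell to the right;
- $w$ encodes a halting configuration, and $w'$ encodes the initial one with the clock on the first cell.

If $M$ halts, then $\tau$ has a cycle on long enough words. Conversely, the clock forces an infinite $\tau$-path to use the second case at least twice, and between consecutive uses lies a halting computation. So $\tau$ has an infinite path iff $M$ halts. Because of the parities, adjacent letters of each word on such a path are different.

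**The automaton.** We first use the directions $\Sigma=\Gamma\cup\{\circ,\#\}$ and the tracks $K=\Sigma\cup\{\mathit{wait}\}$. On a branch $d_0d_1\cdots$, let $u_t=d_0\cdots d_{t-1}$. The automaton reads $X(u_0),d_0,X(u_1),d_1,\dots$ and checks the protocol below. The set $X$ may be *released*, after which nothing is checked. Violating a requirement before release causes rejection.

The *opening* lasts up to and including the first time with $d_t=\#$. The set $X$ is *called* at the first time of the opening with $\mathit{wait}\notin X(u_t)$. It then *holds* the letter $d_t$ if $d_t\in\Gamma$, and is released otherwise. It is also released if the opening ends without a call.

The opening is followed by *rounds*, with these rules.

- At each time, $X(u_t)\cap\Sigma$ must have exactly one element, the *announcement*. The announcement $\#$ ends the round.
- $X$ is called at the first time of the round with $\mathit{wait}\notin X(u_t)$. The round must not end unless $X$ was called earlier in it.
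- At the call, the announcement must be the letter held by $X$. Afterwards $X$ holds $d_t$ if $d_t\in\Gamma$, and is released otherwise.
- The *record* of the round is the sequence of pairs (announcement, $d_t$), over the times before its end at which $d_t\in\Gamma$. At the end, $X$ is released if the record is not in $\tau$. Otherwise a new round starts at the next time.

The branch is accepted if $X$ is released, or is called in an opening that never ends. This is a deterministic Büchi condition. The set $X$ is accepted if all branches are.

**If $M$ halts, there is no chain.** Let $w_0,w_1,\dots$ be an infinite $\tau$-path of words of length $n$. Suppose that accepted sets $X_0\subseteq X_1\subseteq\cdots$ have full union. We construct a rejected branch.

For $j=1,\dots,n$, extend the current node $u$ as follows. Choose $i_j$, greater than the indices already chosen, such that $\mathit{wait}\in X_{i_j}(v)$ for all prefixes $v$ of $u$. The branch $u\circ^\omega$ is accepted, so $X_{i_j}$ is called at some node $u\circ^l$. Go to that node and take the direction $w_0[j]$. After these $n$ extensions take the direction $\#$.

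Suppose a round begins with each $X_{i_j}$ unreleased and holding $w_r[j]$. These sets are accepted on every branch, so they obey all requirements until released. Their announcements are singletons ordered by inclusion, and hence coincide.

Inclusion also implies that $X_{i_j}$ is called no later than $X_{i_{j+1}}$. If two of the sets were called simultaneously, two consecutive ones would be. The announcement would then equal both $w_r[j]$ and $w_r[j+1]$, which is impossible. So they are called one at a time, in order.

Take the direction $w_{r+1}[j]$ when $X_{i_j}$ is called, and $\circ$ at all other times. No call releases a set. If the round ends, its record is $(w_r,w_{r+1})\in\tau$, and the next round begins with each $X_{i_j}$ holding $w_{r+1}[j]$. On the resulting branch the opening ends and $X_{i_1}$ is never released. This is a contradiction.

**If $M$ does not halt, there is a chain.** At a node $u$ containing no $\#$, let $X_i(u)=K$ if $|u|<i$, and $X_i(u)=\emptyset$ otherwise.

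Now let $u=d_0\cdots d_{t-1}$ have its first $\#$ at $d_h$. Write $t=r(h+1)+j$ with $r\ge1$ and $0\le j\le h$. For $i\ge h$ put $X_i(u)=K$. For $i<h$, let $X_i(u)$ contain $\mathit{wait}$ iff $j<i$, and let its announcement be
$$\#\ \text{ if } j=h,\qquad d_{t-h-1}\ \text{ if } j<h \text{ and } d_{t-h-1}\in\Gamma,\qquad \circ\ \text{ otherwise.}$$
These sets increase with $i$, and their union is full.

Fix $i$ and a branch. If the branch has no $\#$, then $X_i$ is called at time $i$ and the branch is accepted. Otherwise let the first $\#$ be $d_h$. The set $X_i$ is released in the opening unless $i<h$ and $d_i\in\Gamma$.

In that remaining case each round has length $h+1$, and $X_i$ is called at offset $i$. The announcement there is the direction taken at its previous call, so no requirement is violated.

Suppose $X_i$ is never released. Let $J_r=\{j<h:d_{r(h+1)+j}\in\Gamma\}$, and let $w_r$ be the word formed by these directions. The record of each round $r\ge1$ is in $\tau$ and so contains no $\circ$. Hence $J_r\subseteq J_{r-1}$. The sets $J_r$ are eventually constant, and from then on the record is $(w_{r-1},w_r)$. This gives an infinite $\tau$-path, a contradiction. So every $X_i$ is accepted.

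**Two directions.** Encode directions by binary blocks of a fixed length, treat unused blocks as $\circ$, and ignore labels inside blocks. A chain for the new automaton restricts to a chain for the old one. A chain for the old one pulls back to a chain for the new one, with full labels at the ignored nodes. Both operations preserve fullness of the union. ∎

### Proof of Theorem 2

Take a parity automaton for $\varphi$, with transitions $(q,y,z,(q^d)_{d\in\Sigma})$. By adding a rejecting sink, we may assume that every $(q,y,z)$ has a transition.

**A game.** The position at time $t$ is a word $q_0\cdots q_t$ of states. At time 0 it is the initial state. Eve chooses labels $y_0\subseteq\cdots\subseteq y_t=z$ and, for each $i\le t$, a transition from $q_i$ on $(y_i,z)$. Adam chooses a direction $d$. The next position is
$$q_0^d\cdots q_t^d\,q_t^d.$$
*Thread* $i$ is the sequence of states with index $i$, at the times $t\ge i$. Eve wins if every thread satisfies the parity condition. This condition is Borel, so the game is determined.

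**Claim 1.** *Eve has a winning strategy iff $\varphi$ has a limit.*

Given a winning strategy and a node $u$, consider her move after Adam has played $u$. Put $Z(u)=z$, $Y_i(u)=y_{\min(i,|u|)}$ and $\rho_i(u)=q_{\min(i,|u|)}$. The $Y_i$ form a chain with union $Z$. Since the last state is duplicated, $\rho_i$ is a run on $(Y_i,Z)$. On each branch it eventually coincides with thread $i$, so it is accepting.

Conversely, take a chain $(Y_i)$ with union $Z$ and accepting runs $\rho_i$ on $(Y_i,Z)$. By compactness, pass to a subsequence in which, for each $i$, all $(Y_j,\rho_j)$ with $j\ge i$ agree up to depth $i+1$. Then $Y_i$ agrees with $Z$ up to that depth. At a node of depth $t$, Eve plays the transitions of $\rho_0,\dots,\rho_t$. This is legal, and thread $i$ follows $\rho_i$. The claim follows.

**Certificates.** A *token* is a pair $(i,c)$ of a thread and an odd colour. A move *hits* an existing token if the new state of thread $i$ has colour $c$, and *resets* it if that colour is greater than $c$. Adam wins a play iff some token is hit infinitely often and reset finitely often.

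Along a play we keep the existing tokens in a queue. After each move, the reset tokens go to the back in their previous order. The tokens of the new thread are then appended in a fixed order.

An *embedding* of one position into another is a strictly increasing map on indices that preserves states and sends the last index to the last index.

A *certificate* is a finite tree of finite plays, rooted at the empty play, in which each inner node has exactly one child for each move of Eve. Each leaf $v$ carries a proper ancestor $u_v$, a number $m_v$ at most the length of the queue at $u_v$, and an embedding $h_v$ of the position at $u_v$ into the position at $v$. The first $m_v$ tokens at $u_v$ must satisfy three conditions:

- none is reset between $u_v$ and $v$;
- at least one is hit between $u_v$ and $v$;
- $h_v$ fixes the index of each of their threads.

It is decidable whether a given finite object is a certificate.

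**Claim 2.** *If Adam has a winning strategy, there is a certificate.*

Consider an infinite play that follows the strategy, and a token $\kappa$ that is hit infinitely often and reset finitely often. After its last reset, its place in the queue never increases. So the place is eventually a constant $m$. From then on none of the first $m$ tokens is reset, since resetting a token ahead of $\kappa$ would advance $\kappa$.

Consider the later positions that immediately follow a hit of $\kappa$. In each, mark the threads of the first $m$ tokens by their own indices, and give the last letter a separate mark. These are words over a finite alphabet. By Higman's lemma, one is a subsequence of a later one. The corresponding map is an embedding that fixes the marked threads.

Thus every play following the strategy has a prefix that qualifies as a leaf. Cut each play at its first such prefix. Eve has finitely many moves at each position, so the resulting tree is finite by König's lemma.

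**Claim 3.** *If there is a certificate, Adam has a winning strategy.*

Adam maintains a node $x$ of the certificate and an embedding $g$ of its position into the actual position. Restricting Eve's actual move along $g$ gives a legal move at $x$. Adam answers as the certificate prescribes and passes to that child. He extends $g$ by sending the new last index to the new last index. On reaching a leaf $v$, he jumps to $u_v$ and replaces $g$ by $g\circ h_v$.

A token $(i,c)$ at $x$ *represents* the actual token $(g(i),c)$. Along an edge of the certificate, one is hit or reset exactly when the other is.

In an infinite play let $V$ be the nonempty set of leaves visited infinitely often. Jumps go only to ancestors, so a subtree can be entered only by the edge above its root, and can be left only by a jump. Hence the edges traversed infinitely often are exactly those on the paths from $u_v$ to $v$ with $v\in V$.

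Let $m=\min\{m_v:v\in V\}$. From some time on, no traversed edge resets any of the first $m$ tokens, and every jump preserves these places and fixes their threads. The first $m$ places therefore represent the same actual tokens forever, and these are never reset again. For $v\in V$ with $m_v=m$, an edge between $u_v$ and $v$ hits one of them, and that edge is traversed infinitely often. So Adam wins.

By determinacy and the three claims, $\varphi$ has no limit iff there is a certificate. ∎

### Proof of Theorem 3

Identify $\Sigma^*$ with $\mathbb N$. We claim that $Z$ is a limit iff there are positions $0=n_0<n_1<\cdots$ and sets $U\subseteq V\subseteq Z$ such that $\varphi(Y'_k,Z)$ holds for all $k$. Here $Y'_k$ agrees

- with $Z$ below $n_k$,
- with $V$ on $[n_k,n_{k+1})$,
- with $U$ from $n_{k+1}$ on.

This condition is expressible in MSO by quantifying over consecutive elements of an infinite set. It is sufficient, since the $Y'_k$ form a chain with union $Z$.

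Conversely, let $(Y_i)$ witness that $Z$ is a limit. By (A2) and Ramsey's theorem, there are infinite sets $H_0\supseteq H_1\supseteq\cdots$ and types $e_i$ such that $(Y_i,Z)$ has type $e_i$ on $[n,n')$ for all $n<n'$ in $H_i$. Passing to a subsequence, assume that all $e_i$ equal $e$.

Starting with $n_0=0$, choose increasing indices $i_k$ such that $Y_{i_k}$ agrees with $Z$ below $n_k$, and then choose $n_{k+1}>n_k$ in $H_{i_k}$. Let $U=Y_{i_0}$, and let $V$ agree with $Y_{i_k}$ on $[n_k,n_{k+1})$. Then $U\subseteq V\subseteq Z$.

The sets $Y'_k$ and $Y_{i_k}$ agree below $n_{k+1}$. On each later interval $[n_l,n_{l+1})$, both have type $e$ when paired with $Z$. So $\varphi(Y'_k,Z)$ holds by (A2). Further parameters are handled by including them in the letters alongside $Z$. ∎

### Proof of Lemma 1

**Definability.** Each schema mentions only a node and its children. Initial and observation rules are schemas confined to one definable node.

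For sets of literals $S,T$ and a set of rules $X$, MSO can therefore say that $T$ is closed under the Gelfond–Lifschitz transform $(\Pi-X)^S$ and contains all literals if it is inconsistent. It can also say that $S$ is the least such $T$. Hence "answer set of $\Pi-X$", "defeats", "removable" and "eliminable" are effectively MSO-definable.

**Steps.** If $X$ is removable and $X\subsetneq X'\subseteq\Pi$, then
$$\Pi-X'\text{ defeats }X'-X\iff X'\text{ is removable}.\tag{5}$$
The implication from right to left is immediate. For the other, an answer set $S$ of $\Pi-X'$ that defeats $X'-X$ satisfies $(\Pi-X')^S=(\Pi-X)^S$. It is thus an answer set of $\Pi-X$, and defeats $X$ too.

Let $\Lambda_4=\emptyset$, let $\Lambda_3$ be the observation rules, and let $\Lambda_2$ be the observation and inertia rules. Let $\Lambda_1$ consist of all rules to which some rule is preferred. Thus $\Lambda_1$ is $\Lambda_2$, with or without all the causal rules. Some rule outside $\Lambda_1$ is preferred to all of $\Lambda_1$. A rule in $\Lambda_j-\Lambda_{j+1}$ is preferred exactly to the rules of $\Lambda_{j+1}$.

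Call $X$ *$j$-saturated* if no nonempty $R\subseteq\Lambda_j-X$ is defeated by $\Pi-X-R$. For $j\in\{1,2,3\}$, call $X\subsetneq X'$ a *step of index $j$* if $X'-X\subseteq\Lambda_j$, the set $X$ is $(j+1)$-saturated, and $X'$ is removable.

For removable $X\subseteq\Lambda_1$, the set $X'-X$ is eliminable from $\Pi-X$ iff $X\subsetneq X'$ is a step of some index. Indeed, a step satisfies (a) by (5), and (b) by saturation. Conversely, an eliminable set lies in $\Lambda_1$. If $j$ is greatest such that it lies in $\Lambda_j$, then (b) gives $(j+1)$-saturation and (5) gives removability.

Call $X$ *reachable* if finitely many steps lead to it from $\emptyset$. A step of index $j$ followed by a step of index at least $j$ can be merged into one step of index $j$. So three steps always suffice, and reachability is MSO-definable.

**The formulas.** Let $\psi(Z)$ say that $Z$ is reachable and nothing is eliminable from $\Pi-Z$. This proves part 2. Let $\varphi(Y,Z)$ say that

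- $Y$ is reachable and $Y\subseteq Z$;
- for some $j\in\{1,2,3\}$, $Y$ is $(j+1)$-saturated and $Z-Y\subseteq\Lambda_j$;
- if $Y=Z$, then $\psi(Z)$.

For a terminating reduct $\Pi-Z$, the constant chain witnesses that $Z$ is a limit, with $j=3$. For an infinite sequence, assign an index to each step, and let $j$ be the least index used infinitely often. After all steps of smaller index, take the sets from which steps of index $j$ start. They form the required chain.

Conversely, let $(Y_n)$ witness that $Z$ is a limit. If some $Y_n=Z$, then $\psi(Z)$ holds. Otherwise pass to a strictly increasing subsequence with a common $j$. Consecutive members then form steps of index $j$. Prefixing steps that reach the first member gives an elimination sequence with union $Z$. ∎

### Proof of Lemma 2

Let the states of $\mathcal A$ be $0,\dots,s-1$, and put $K'=K\cup\{\mathit{ray},\mathit{test}\}$ with two new tracks. The *ray* of $u$ is $\{uab^n:n\ge0\}$. Rays of distinct nodes are disjoint, and together they cover all nodes outside $b^*$.

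For a $K'$-set $W$, let $\rho_W(u)$ be the residue modulo $s$ of the least $n$ with $\mathit{ray}\notin W(uab^n)$. It is undefined if there is no such $n$. Note that $\rho_{W|_u}(v)=\rho_W(uv)$.

Consider four properties of $W$:

1. $\mathit{test}\in W(a)\cap W(b)$.
2. $\rho_W$ is defined at $\epsilon,a,b$, and $(\rho_W(\epsilon),W(\epsilon)\cap K,\rho_W(a),\rho_W(b))$ is a transition of $\mathcal A$.
3. Every branch has a node at which $\rho_W$ is defined and accepting.
4. $\rho_W(\epsilon)$ is defined and is the initial state.

Each is MSO-definable. Each, when true, is witnessed by finitely many labels; for property 3 this follows from König's lemma. By (A3), there is a safety automaton $\mathcal T_1$ that accepts when one of properties 1–3 fails, and a safety automaton $\mathcal T_0$ that accepts when one of properties 1–4 fails. The full set fails property 2, so it is not clean.

Take a chain of clean sets with full union. After dropping finitely many members, each member $W$ has $\mathit{test}\in W(\epsilon)$. By induction using property 1, $\mathit{test}$ belongs to every label, and properties 1–3 hold for every subtree. With property 4, this makes $\rho_W$ an accepting run on $W\cap(K\times\Sigma^*)$. These restrictions form a chain with full union.

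Conversely, take a chain $(X_i)$ with full union and accepting runs $\rho_i$. Let $W_i$ agree with $X_i$ on $K$, and contain $\mathit{test}$ everywhere and $\mathit{ray}$ on $b^*$. On the rays put
$$\mathit{ray}\in W_i(uab^n)\iff n<is+\rho_i(u).$$
The bound increases with $i$ and tends to infinity. So the $W_i$ form a chain with full union. Since $\rho_{W_i}=\rho_i$, each is clean. ∎

### Proof of Lemma 3

**Defaults.** We first arrange that a chosen fluent expression $L$ holds *by default*, that is, behaves as if the program had the rules $L(u)\leftarrow not\ \overline L(u)$.

In $\mathcal{AT}^0$ we use "$L$ **is caused if with absence** $\overline L$". In the other two languages we take a fresh fluent $t_L$ and the propositions

> $t_L$ **is caused**;  $a$ **causes** $t_L$;  $a$ **causes** $t_L$ **if** $L$.

We use no abnormality propositions, so in $\mathcal{AT}^2$ neither $Ab$ nor an abnormal effect is ever derived. Thus $E_{t_L}(ua)$ is derived unconditionally. The instance $L(u)\leftarrow E_{t_L}(ua),\ not\ \overline L(u)$ of (3) is the required default.

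**The description.** Besides the $t_L$, the fluents are the states of the reader, fluents $c_\delta,h_\delta$ for each transition, and fluents $f_{k,0},f_{k,1}$ for each track. We include "**initially** $\mathit{start}$", written as an unconditional observation in $\mathcal{AT}^1$ and $\mathcal{AT}^2$.

Write $B\Rightarrow L$ for the strict proposition "$L$ **is caused if** $B$". For each $\delta=(p,\nu,p_a,p_b)$, with $p$ of parity $e$, we include the following.

- **(D1)** The expressions $c_\delta$, $\neg c_\delta$ and $\neg h_\delta$ hold by default.
- **(D2)** $c_\delta\Rightarrow\neg c_{\delta'}$ for each $\delta'\ne\delta$, and $\{\neg c_{\delta'}:\delta'\neq\delta\}\Rightarrow c_\delta$.
- **(D3)** "$A$ **causes** $p_A$ **if** $c_\delta$" for $A=a,b$, and $c_\delta\Rightarrow\neg p'$ for each state $p'\ne p$.
- **(D4)** $c_\delta\Rightarrow f_{k,1-e}$ for every $k$, and $c_\delta\Rightarrow\neg f_{k,e}$ for every $k$ not read by $\delta$.
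- **(D5)** $f_{k,e}\Rightarrow\neg c_\delta$ whenever $\nu(k)=1$.
- **(D6)** $\{c_\delta\}\cup\{f_{k,e}:\nu(k)=0\}\Rightarrow h_\delta$, together with $\neg c_\delta\Rightarrow\neg h_\delta$ and $\neg h_\delta\Rightarrow\neg c_\delta$.

For $u\neq\epsilon$ of parity $e$, let $\iota(k,u)$ be the instance of (1) with head $f_{k,e}(u)$.

In $\mathcal{AT}^0$ only inertia rules have a rule preferred to them. In the other languages the causal and observation rules contain no *not*, so they cannot be defeated. Hence only inertia rules can be eliminated, and condition (b) always holds for them. A causal rule is preferred to all of them. This proves part 1.

**From answer sets to runs.** Let $S$ be an answer set of $\Pi-X$. The rules without *not* derive no fluent literals other than $\mathit{start}(\epsilon)$ and the $t_L(u)$. So $S$ is consistent.

By (D1) and (D2), exactly one $c_\delta$ is true at each $u$, and the others are false. Call that transition $\delta_u$. By the initial proposition and (D3), its source is the state required by Definition 4. That state is true at $u$ and all other states are false. In particular, the source has the parity $e$ of $|u|$.

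By (D4), $f_{k,e}$ is true and caused at every neighbour of $u$, meaning its parent and its children. Suppose $\delta_u$ reads $k$, so that $u\ne\epsilon$. No applicable rule derives $\neg f_{k,e}(u)$. No causal rule derives $f_{k,e}(u)$, and the backward rules (4) for it are blocked by $C_{f_{k,e}}(uA)$. Therefore
$$f_{k,e}(u)\in S\iff\iota(k,u)\notin X.\tag{6}$$

Write $\delta=\delta_u$. If $\nu(k)=1$, then (D5) and (6) give $\iota(k,u)\in X$.

By (D1) and (D6), $h_\delta$ is true at $u$. At the neighbours $c_\delta$ is false by parity, so $h_\delta$ is false there. Hence inertia cannot support $h_\delta(u)$, which must come from the first proposition of (D6). By (6), $\nu(k)=0$ implies $\iota(k,u)\notin X$. So $\rho=(\delta_u)$ is a run on $W(X)$.

This also determines all fluent values at a node $u$ of parity $e$:

- $c_\delta$ and $h_\delta$ are true for $\delta=\delta_u$ and false otherwise;
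- the source of $\delta_u$ is true, and the other states are false;
- all $t_L$ and all $f_{k,1-e}$ are true;
- $f_{k,e}$ is false if $k$ is not read, true if it is read as 0, and unknown if it is read as 1.

For any run $\rho$, let $S(\rho)$ consist of these literals, the atoms $C_L$ and $E_L$ given by the causal and effect rules whose bodies they satisfy, and, in $\mathcal{AT}^2$, all literals $\neg Ab(A,u)$.

Rules (2) add nothing to this set. A state true at $uA$ is already an effect by (D3), and $E_{t_L}(ua)$ always holds. Thus $S=S(\rho)$.

**From runs to answer sets.** Let $\rho$ be a run on $W(X)$. The set $S(\rho)$ satisfies the initial, causal and effect rules by inspection of (D1)–(D6), and it satisfies (2) as just noted.

Each of (1), (3) and (4) has in its body the default negation of the complement of its head. Such a rule is satisfied whenever the fluent in its head has a value. The only remaining case is $f_{k,e}$ at a node $u$ where $k$ is read as 1. There $\iota(k,u)$ has been deleted, and the other inertia rules are inapplicable as above. So $S(\rho)$ is closed under $(\Pi-X)^{S(\rho)}$.

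Every member of $S(\rho)$ is derivable in that program. First derive the unconditional facts. Then derive the literals for the $c_\delta$, and the literals $\neg h_\delta$, by their defaults. Next use (D3) and (D4). For tracks read as 0, derive $f_{k,e}(u)$ by $\iota(k,u)\notin X$. Finally derive $h_{\delta_u}(u)$ and the remaining atoms $C_L$ and $E_L$.

This proves part 2. Parts 3 and 4 follow from the list of values. ∎

### Proof of Theorem 4

**Upper bound.** There are finitely many candidate initial states and edges. For a candidate $\xi$, let $\theta_\xi(Z)$ say that $\Pi-Z$ has a consistent answer set exhibiting $\xi$. For the fixpoint reading, add that nothing is eliminable from $\Pi-Z$. For the last sentence of the theorem, also require the answer set to be one of $\Pi$. These are MSO formulas.

By Lemma 1, $\xi$ is absent from the diagram iff $\varphi(Y,Z)\wedge\theta_\xi(Z)$ has no limit. This is recursively enumerable by Theorem 2.

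The query "$L$ **after** $w$" is entailed iff every candidate path labelled $w$ that ends in a state without $L$ uses an absent initial state or an absent edge. This is a finite positive Boolean combination of recursively enumerable conditions.

**The reader for the lower bound.** Given $M$, apply Theorem 1 and Lemma 2. The full $K'$-set is then the union of a chain of clean sets iff $M$ does not halt.

Take the tracks $K'\cup\{x\}$ with $x$ new. Let $\mathbf 1$ map every track of $K'$ to 1. Use the transitions
$$\begin{array}{ll}
(\mathit{start},\emptyset,\mathit{fork},\mathit{idle}), & (\mathit{idle},\emptyset,\mathit{idle},\mathit{idle}),\\
\alpha=(\mathit{fork},\emptyset,\mathit{idle},\mathit{idle}), & \beta=(\mathit{fork},x\mapsto0,\mathit{watch}_0,\mathit{idle}),\\
\gamma_j=(\mathit{fork},x\mapsto j,\mathit{all},\mathit{idle}), & (\mathit{all},\mathbf 1,\mathit{all},\mathit{all}),\\
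(\mathit{watch}_j,\emptyset,\mathit{watch}_1,\mathit{watch}_1), & \text{where } j=0,1.
\end{array}$$
Add the transitions of $\mathcal T_0$ and $\mathcal T_1$, on disjoint sets of new states, each reading all of $K'$. For every transition from the initial state of $\mathcal T_j$ whose label contains $\mathit{test}$, add a copy with source $\mathit{watch}_j$. Let $\mathcal D$ be the description given by Lemma 3.

Put $r=\iota(x,a)$. For a set $X$ of inertia rules, let
$$W^*(X)=\{(k,u):k\in K',\ \iota(k,aau)\in X\}.$$
Classify the runs on $W(X)$ by their transition at the node $a$.

- **(R1)** There is always exactly one $\alpha$-run $\rho_\alpha$. It reads nothing.
- **(R2)** There is a $\beta$-run iff $r\notin X$. One such run, $\rho_\beta$, stays in the watch states below $aa$ and reads only $x$ at $a$. When $r\notin X$, there is another $\beta$-run iff $W^*(X)$ is not clean. Every other $\beta$-run reads a 1.
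- **(R3)** There is a $\gamma_0$-run iff $r\notin X$ and $W^*(X)$ is full. There is a $\gamma_1$-run iff $r\in X$ and $W^*(X)$ is full.

Consider the queries
$$Q_1:\ \neg c_{\gamma_0}\ \textbf{after}\ a,\qquad Q_2:\ \neg c_\beta\ \textbf{after}\ a.$$
The fluent $\mathit{start}$ is true only at the root, so edges leaving an initial state arise only at the root. Hence $Q_1$ is entailed iff no admitted reduct has a $\gamma_0$-run, and $Q_2$ is entailed iff none has a $\beta$-run.

**Consistency.** Let $X$ consist of all inertia rules defeated by $S(\rho_\alpha)$, except $\iota(\mathit{test},aa)$. Then $r\in X$ and $W^*(X)$ is not full, so $\rho_\alpha$ is the only run. Thus $X$ is eliminable from $\Pi$.

By (R1), the only possible further elimination is that of $\iota(\mathit{test},aa)$. Its deletion creates a $\gamma_1$-run, which does not defeat it. So $\Pi-X$ is a terminating reduct. Its answer set $S(\rho_\alpha)$ is also an answer set of $\Pi$. Hence $\mathcal D$ is consistent in every variant considered.

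**Suppose $M$ does not halt.** Take a chain $(W_n)$ of clean sets with full union. No $W_n$ is full, so we may assume that the chain increases strictly.

Let $Z$ be the set of inertia rules defeated by both $S(\rho_\alpha)$ and $S(\rho_\beta)$. By Lemma 3(3), $r\notin Z$ and $W^*(Z)$ is full. Put
$$X_n=Z-\{\iota(k,aau):k\in K',\ (k,u)\notin W_n\}.$$
Then $W^*(X_n)=W_n$, so $\rho_\alpha$ and $\rho_\beta$ are the only runs on $W(X_n)$. Both defeat $X_n$. Hence $\emptyset,X_1,X_2,\dots$ is an elimination sequence, and $\Pi-Z$ is a reduct.

It is a fixpoint reduct. To see this, let $R$ be a nonempty set of inertia rules disjoint from $Z$. If $r\in R$, then there is a $\gamma_1$-run on $W(Z\cup R)$, and it does not defeat $r$. If $r\notin R$, then both $\rho_\alpha$ and $\rho_\beta$ survive, and by the choice of $Z$ they do not both defeat $R$.

The reduct $\Pi-Z$ has a $\gamma_0$-run and the run $\rho_\beta$. Moreover, $S(\rho_\beta)$ is an answer set of $\Pi$. So $Q_1$ is not entailed under either reading. The query $Q_2$ is not entailed even if only answer sets of $\Pi$ are retained.

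**Suppose $M$ halts.** Let $\Pi-Z$ be a reduct with $r\notin Z$, given by the sequence $(X_n)$. Each $X_n$ is removable by (5), so no run on $W(X_n)$ reads a 1. By (R2), each $W^*(X_n)$ is clean. Their union $W^*(Z)$ is therefore not full. By (R3), no reduct has a $\gamma_0$-run, and $Q_1$ is entailed under both readings.

For such a $Z$, the only run on $W(Z\cup\{r\})$ is $\rho_\alpha$, which defeats $r$. So $\{r\}$ is eliminable from $\Pi-Z$. Every fixpoint reduct has therefore lost $r$ and has no $\beta$-run. Hence $Q_2$ is entailed under the fixpoint reading, with or without the restriction to answer sets of $\Pi$.

Thus $Q_1$ reduces the halting problem to entailment under both readings, and $Q_2$ does so for the last sentence of the theorem. ∎

### Proof of Theorem 5

The sets $Z$ that give admitted reducts are effectively MSO-definable. For the terminating reading this is Lemma 1(2). For one action it follows from Lemma 1(1) and Theorem 3, with the fixpoint condition added if required. The presence of each initial state and edge is therefore an MSO sentence. By (A1) the diagram is computable, which decides consistency and entailment.

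The subset construction on the diagram gives a finite automaton for the set $N_L$ of strings after which $L$ is entailed. Temporal definiteness says that $N_L\Sigma^*\subseteq N_L\cup N_{\overline L}$ for all $L$. This is decidable.

For O-monotonicity, note that an observation rule over the given vocabulary is specified by one of finitely many shapes and a situation. A finite set $O$ of added propositions is thus a finite $K$-set for a suitable $K$. In $\mathcal{AT}^0$ it is confined to facts at the root.

All the formulas above can take $O$ as a parameter. For each of the finitely many possible diagrams $G$, we can therefore decide whether some finite $O$ gives $\mathcal D\cup O$ the diagram $G$. For each such $G$, it remains to check that every $N_L$ is included in the corresponding regular language of $G$. ∎
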